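\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{defi}[thm]{Definition}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\F}{\mathcal F}
\newcommand{\y}{\mathbf y}
\newcommand{\Y}{\mathbf Y}
\newcommand{\W}{\mathbf W}
\newcommand{\om}{\boldsymbol\omega}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\eps}{\varepsilon}

\title{An elementary proof of the two-point resolution limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu and Ammari determined the separation needed to tell two point sources in $\mathbb R^k$ from one. For cutoff frequency $\Omega$, noise level $\sigma$ and smallest amplitude $m_{\min}\geqslant 2\sigma$, it equals
\[
\mathcal R=\frac4\Omega\arcsin\sqrt{\frac{\sigma}{m_{\min}}}.
\]
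We give a short proof of this theorem for all complex amplitudes and all dimensions. The Fourier transform of one source has constant modulus, while for two sources at distance at least $\mathcal R$ the modulus varies by at least $4\sigma$. The proof uses only elementary trigonometry and the triangle inequality. It also leads to the exact limit for two prescribed unequal amplitudes, and shows that $\mathcal R$ can be reached without the phase of the data.
\end{abstract}

\section{Introduction}
An imaging system transmits only a bounded band of frequencies, so two nearby point sources produce almost the same image as a single one. Rayleigh's criterion \cite{Rayleigh} puts the transition at a distance that depends on the band alone. When the data are processed numerically, the transition depends on the noise as well. Liu and Ammari \cite{LA} located it exactly for bounded noise. The purpose of this paper is to give a simpler proof of their formula.

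\subsection{Imaging model and resolution limit}
A collection of sources is a measure $\mu=\sum_{j=1}^n a_j\delta_{\y_j}$ with distinct $\y_j\in\mathbb R^k$ and nonzero $a_j\in\mathbb C$. A \emph{measurement} of $\mu$ is any function of the form
\begin{equation}\label{eq:model}
\Y(\om)=\F[\mu](\om)+\W(\om)=\sum_{j=1}^n a_je^{i\y_j\cdot\om}+\W(\om),\qquad |\W(\om)|<\sigma,
\end{equation}
on the \emph{band} $\|\om\|_2\leqslant\Omega$. We write $m_{\min}=\min_j|a_j|$ and, when $n=2$, $d=\|\y_1-\y_2\|_2$. In this model the Rayleigh limit is $\pi/\Omega$. The two-point resolution limit is the least separation that prevents a measurement of two sources from also being a measurement of one. Definition \ref{def:limit} makes this precise.

\subsection{Previous mathematical contributions}
Worst-case recovery errors below the Rayleigh limit were studied by Donoho \cite{Donoho} on a grid and by Batenkov, Goldman and Yomdin \cite{BGY} off the grid. Liu and Zhang \cite{LZ} introduced the computational resolution limit. They showed that in dimension one, detecting the number of $n$ sources requires a separation of order $\Omega^{-1}(\sigma/m_{\min})^{1/(2n-2)}$. Recent multi-dimensional bounds can be found in \cite{HLL}.

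The exact value for $n=2$ is due to Liu and Ammari \cite[Theorems 4.2 and 4.3]{LA}. They treat equal, positive and complex amplitudes in turn, minimizing case by case over the competing single source. For the last range of phases they use a singular value estimate for a Hankel matrix \cite[Theorem 5.1]{LA}, and they note that this estimate covers the other cases too. That route is the shortest earlier proof known to us.

He, Liu and Wang \cite{HLW} later studied how the limit depends on the amplitude ratio and the relative phase in dimension one. For positive sources of unequal amplitudes they obtained upper and lower bounds whose ratio tends to $\sqrt2$ as $\sigma\to0$.

The idea of passing to the modulus of the data is not new. It is used for equal positive amplitudes in \cite[Lemma 4.1]{LA}, and for amplitudes of equal modulus in the proof of \cite[Theorem IV.2]{HLW}. In qualitative form it goes back to the recognition of double stars by their fringe visibility \cite{Michelson}.

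\subsection{Main contributions of this paper}
Our main observation is that the modulus alone gives the sharp constant for \emph{all} complex amplitudes. This follows from one scalar inequality, Lemma \ref{lem:beat}. The location and the phase of the competing source disappear at the first step, so nothing has to be minimized and no matrix is needed.

The lemma has two further uses. Together with a matching example, it gives the exact limit
\[
\frac2\Omega\arccos\sqrt{\Big(1-\frac{2\sigma}{|a_1|}\Big)\Big(1-\frac{2\sigma}{|a_2|}\Big)}
\]
when both $|a_1|$ and $|a_2|$ are prescribed, which closes the gap in \cite[Theorem III.1]{HLW}. It also gives an optimal test that reads only $|\Y|$.

\subsection{Organization of the paper}
Section \ref{sec:main} contains the theorem and its complete proof, and depends on nothing that follows it. Section \ref{sec:ext} treats prescribed amplitudes and missing frequencies, and Section \ref{sec:test} gives the test. The Appendix gives a short derivation of the location-amplitude identities of \cite{LA}. We do not revisit the stability estimates for $n$ sources in that paper.

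\section{Two-point resolution in multi-dimensional spaces}\label{sec:main}

\subsection{Statement of the theorem}
We use the definitions of \cite{LA,LZ}, with $\Omega$, $\sigma$ and $m_{\min}$ fixed and positive.

\begin{defi}
A discrete measure $\widehat\mu$ is \emph{$\sigma$-admissible} for $\Y$ if $|\F[\widehat\mu]-\Y|<\sigma$ at every point of the band.
\end{defi}

\begin{defi}\label{def:limit}
The \emph{computational resolution limit} $\mathcal D_{num}(k,2)$ is the least $D\geqslant0$ with the following property. Whenever $\mu=a_1\delta_{\y_1}+a_2\delta_{\y_2}$ satisfies $\min_j|a_j|=m_{\min}$, $\|\y_j\|_2<\frac{\pi}{2\Omega}$ and $d\geqslant D$, no measurement of $\mu$ has a $\sigma$-admissible measure with fewer than two sources. Restricting both measures to positive amplitudes defines $\mathcal D^+_{num}(k,2)$.
\end{defi}

\begin{thm}[Liu and Ammari]\label{thm:main}
Let $k\geqslant1$. If $\sigma/m_{\min}\leqslant\frac12$, then
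\[
\mathcal D_{num}(k,2)=\mathcal D^+_{num}(k,2)=\mathcal R:=\frac4\Omega\arcsin\sqrt{\frac\sigma{m_{\min}}},
\]
and the limit is attained with $a_1=a_2$. If $\sigma/m_{\min}>\frac12$, then every pair of sources, at any separation, has a measurement with a one-source $\sigma$-admissible measure. This measure is positive if the pair is.
\end{thm}

\subsection{Proof of Theorem \ref{thm:main}}
We first bound from below the variation of $|\F[\mu]|$. Write $A=|a_1|$ and $B=|a_2|$.

\begin{lem}\label{lem:beat}
Let $A,B\geqslant2\sigma$ and $0<\theta\leqslant\frac\pi2$ satisfy
\begin{equation}\label{eq:cond}
AB\cos^2\theta\leqslant(A-2\sigma)(B-2\sigma).
\end{equation}
If $d\geqslant2\theta/\Omega$, then $|\F[\mu]|$ takes two values on the band that differ by at least $4\sigma$.
\end{lem}

\begin{proof}
Let $\varphi=\arg(a_1\overline{a_2})$. For $|s|\leqslant2\theta$ the frequency $\om=s(\y_1-\y_2)/d^2$ lies in the band, and
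\[
|\F[\mu](\om)|^2=A^2+B^2+2AB\cos(\varphi+s).
\]
Choose $u\in[\varphi-\theta,\varphi+\theta]$ with $|\sin u|\geqslant\sin\theta$. This is possible because the disjoint open intervals $(j\pi-\theta,j\pi+\theta)$, $j\in\mathbb Z$, cannot cover a closed interval of length $2\theta$.

Let $p\geqslant q$ be the values of $|\F[\mu]|$ at the two points $s=u-\varphi\pm\theta$, and put $\eps=(p-q)/2$. Then
\[
p^2-q^2=2AB\,|\cos(u-\theta)-\cos(u+\theta)|=4AB\,|\sin u|\sin\theta\geqslant4AB\sin^2\theta.
\]
Since $p\leqslant A+B$, we also have $p^2-q^2=4\eps(p-\eps)\leqslant4\eps(A+B-\eps)$. Hence
\[
(A-\eps)(B-\eps)=AB-\eps(A+B-\eps)\leqslant AB\cos^2\theta\leqslant(A-2\sigma)(B-2\sigma).
\]
As $A,B\geqslant2\sigma$, this forces $\eps\geqslant2\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
In Steps 1 and 2 we assume $\sigma/m_{\min}\leqslant\frac12$ and set $\theta=\Omega\mathcal R/2$. Then $0<\theta\leqslant\frac\pi2$ and $\cos\theta=1-2\sigma/m_{\min}$.

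\medskip\noindent
\textbf{Step 1.} Let $d\geqslant\mathcal R$. We have $0\leqslant A\cos\theta\leqslant A-2\sigma$, and likewise for $B$, so Lemma \ref{lem:beat} applies. If $\widehat\mu=\widehat a\delta_{\widehat\y}$, with $\widehat a=0$ allowed, were $\sigma$-admissible for a measurement of $\mu$, then
\[
\big||\F[\mu]|-|\widehat a|\big|\leqslant|\F[\mu]-\F[\widehat\mu]|<2\sigma
\]
on the band. Any two values of $|\F[\mu]|$ would then differ by less than $4\sigma$, contrary to the lemma. So both limits are at most $\mathcal R$.

\medskip\noindent
\textbf{Step 2.} Let $0<d<\mathcal R$, and take $\mu=m_{\min}(\delta_{\y}+\delta_{-\y})$ with $\|\y\|_2=\frac d2<\frac\pi{2\Omega}$. On the band, $\F[\mu](\om)=2m_{\min}\cos(\y\cdot\om)$ lies in the interval $[2m_{\min}\cos\frac{\Omega d}2,\,2m_{\min}]$, whose length is less than $2m_{\min}(1-\cos\theta)=4\sigma$. Let $\widehat a>0$ be its midpoint and $\widehat\mu=\widehat a\delta_{\mathbf 0}$. Then $|\F[\mu]-\F[\widehat\mu]|<2\sigma$, so
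\begin{equation}\label{eq:mid}
\Y=\tfrac12\big(\F[\mu]+\F[\widehat\mu]\big)
\end{equation}
is a measurement of $\mu$ for which $\widehat\mu$ is $\sigma$-admissible. So both limits are at least $\mathcal R$.

\medskip\noindent
\textbf{Step 3.} If $\sigma/m_{\min}>\frac12$, obtain $\widehat\mu$ from $\mu$ by deleting a source of modulus $m_{\min}$. Then $|\F[\mu]-\F[\widehat\mu]|=m_{\min}<2\sigma$, and \eqref{eq:mid} is again the required measurement.
\end{proof}

\noindent\textbf{Comparison with the proofs in \cite{LA}:}
Steps 2 and 3 use the examples of \cite{LA}. The simplification is in the upper bound, where Lemma \ref{lem:beat} and Step 1 replace both the case analysis of \cite[Sections 4.1--4.3]{LA} and the Hankel argument. The latter needs a Vandermonde factorization, a bound on the spectral norm of the noise matrix, a product inequality for least singular values, the eigenvalues of a Gram matrix, and Weyl's perturbation theorem. The proof above compares two values of one real function. It also makes no use of the restriction $\|\y_j\|_2<\frac\pi{2\Omega}$ in Step 1, so the upper bound holds for sources anywhere in $\mathbb R^k$.

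\section{Two-point resolution in other settings}\label{sec:ext}

\subsection{Resolution limit for sources with prescribed amplitudes}
Condition \eqref{eq:cond} is sharp for every pair $A,B\geqslant2\sigma$. To state this, define
\[
\mathcal R(A,B)=\frac2\Omega\arccos\sqrt{\Big(1-\frac{2\sigma}A\Big)\Big(1-\frac{2\sigma}B\Big)}
=\frac2\Omega\arcsin\sqrt{\frac{2\sigma}A+\frac{2\sigma}B-\frac{4\sigma^2}{AB}}.
\]

\begin{thm}\label{thm:AB}
Let $\mu=a_1\delta_{\y_1}+a_2\delta_{\y_2}$ in $\mathbb R^k$, with $|a_1|=A\geqslant2\sigma$ and $|a_2|=B\geqslant2\sigma$. If $d\geqslant\mathcal R(A,B)$, then no measurement of $\mu$ has a $\sigma$-admissible measure with fewer than two sources. If $0<d<\mathcal R(A,B)$ and $a_1,a_2>0$, then some measurement of $\mu$ has a positive one-source $\sigma$-admissible measure.
\end{thm}

For comparison, let $\tau=\sigma/A+\sigma/B<\frac12$. For positive sources on the line, \cite[Theorem III.1]{HLW} places the threshold between $\frac2\Omega\sqrt\tau$ and $\frac2\Omega\arcsin\sqrt{2\tau}$.

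\begin{proof}
The first assertion follows from Lemma \ref{lem:beat} with $\theta=\Omega\mathcal R(A,B)/2$, exactly as in Step 1 above. We prove the second.

\medskip\noindent
\textbf{Step 1.} Put $L=\Omega d\in(0,\pi)$. Write $A+Be^{iL}=qe^{i\alpha}$ with $q>0$ and $0<\alpha<L$, and set
\[
\beta=L-\alpha,\qquad \widehat\y=\y_1+\frac\alpha L(\y_2-\y_1),\qquad \widehat a=\frac{A+B+q}2,\qquad \eps=\frac{A+B-q}2.
\]
Since $|A-B|\leqslant q\leqslant A+B$, we have $0\leqslant\eps\leqslant\min(A,B)$. Moreover,
\[
(A-\eps)(B-\eps)=\frac{q^2-(A-B)^2}4=AB\cos^2\frac L2>(A-2\sigma)(B-2\sigma).
\]
Thus $\eps<2\sigma$. By \eqref{eq:mid}, it suffices to show that $|\F[\mu]-\F[\widehat a\delta_{\widehat\y}]|\leqslant\eps$ on the band.

\medskip\noindent
\textbf{Step 2.} In terms of $t=(\y_2-\y_1)\cdot\om/L\in[-1,1]$, the square of this error is
\[
h(t)=|Ae^{-i\alpha t}+Be^{i\beta t}-\widehat a|^2=A^2+B^2+\widehat a^2+2AB\cos Lt-2\widehat a(A\cos\alpha t+B\cos\beta t).
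\]
The function $h$ is even, and $h(0)=h(1)=\eps^2$. For $0<t\leqslant1$ we have $\sin Lt>0$ and
\[
\frac{h'(t)}{2\sin Lt}=\widehat a\Big(A\alpha\frac{\sin\alpha t}{\sin Lt}+B\beta\frac{\sin\beta t}{\sin Lt}\Big)-ABL.
\]
The right side increases with $t$. Indeed, for $0<\gamma<L$ the logarithmic derivative of $\sin\gamma t/\sin Lt$ is $(\gamma t\cot\gamma t-Lt\cot Lt)/t$, which is positive because $x\cot x$ decreases on $(0,\pi)$. So on $(0,1]$ the derivative $h'$ can change sign only from negative to positive. The maximum of $h$ on $[0,1]$ is therefore at an endpoint, and $h\leqslant\eps^2$.
\end{proof}

\subsection{Resolution limit for imaging models with missing frequencies}
Liu and Ammari also state their formula for the model
\begin{equation}\label{eq:mask}
\Y=\chi\,(\F[\mu]+\W),
\end{equation}
where $\chi$ takes the values $0$ and $1$, and $\chi(\om)=1$ when $\om=\mathbf 0$ or $\|\om\|_2=\Omega$. Here admissibility means $|\chi\F[\widehat\mu]-\Y|<\sigma$. The two frequencies chosen in Lemma \ref{lem:beat} may now be missing, so we include a separate proof of this variant. It is a scalar form of the three-sample argument in \cite[Theorem 5.1]{LA}.

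\begin{thm}[{\cite[Theorem 4.4]{LA}}]
Theorem \ref{thm:main} also holds for the model \eqref{eq:mask}.
\end{thm}

\begin{proof}
Steps 2 and 3 of the proof of Theorem \ref{thm:main} carry over after multiplying \eqref{eq:mid} by $\chi$. For the upper bound, let $\mu$ be as in Definition \ref{def:limit}, so that $d<\pi/\Omega$, and let $\widehat a\delta_{\widehat\y}$ be admissible. Put
\[
\bxi=\frac\Omega d(\y_1-\y_2),\quad \alpha_j=\tfrac12(\y_j-\widehat\y)\cdot\bxi,\quad b_j=a_j\sin\alpha_j,\quad c=\cos(\alpha_1-\alpha_2)=\cos\frac{\Omega d}2>0.
\]
The function $G(\om)=e^{-i\widehat\y\cdot\om}\F[\mu](\om)$ satisfies $|G-\widehat a|<2\sigma$ at $\mathbf 0$ and $\pm\bxi$. Hence
\[
|b_1e^{\pm i\alpha_1}+b_2e^{\pm i\alpha_2}|=\tfrac12|G(\pm\bxi)-G(\mathbf 0)|<2\sigma.
\]
Average the squares over the two signs. Since $\sin^2\alpha_1+\sin^2\alpha_2=1-c\cos(\alpha_1+\alpha_2)\geqslant1-c$, we get
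\[
4\sigma^2>|b_1|^2+|b_2|^2+2c\operatorname{Re}(b_1\overline{b_2})\geqslant(1-c)\big(|b_1|^2+|b_2|^2\big)\geqslant(1-c)^2m_{\min}^2.
\]
Thus $c>1-2\sigma/m_{\min}$, which means $d<\mathcal R$.
\end{proof}

\section{An optimal test}\label{sec:test}
We return to the model \eqref{eq:model}. Let $\Delta(\Y)=\sup|\Y|-\inf|\Y|$, both taken over the band. The test reports two sources if $\Delta(\Y)>2\sigma$, and one otherwise.

\begin{thm}
Every measurement of one source satisfies $\Delta(\Y)\leqslant2\sigma$. Every measurement of two sources with moduli $A,B\geqslant2\sigma$ and $d\geqslant\mathcal R(A,B)$ satisfies $\Delta(\Y)>2\sigma$.
\end{thm}

\begin{proof}
The noise changes each value of $|\F[\mu]|$ by less than $\sigma$. For one source this function is constant. For two sources it has two values at least $4\sigma$ apart, by Lemma \ref{lem:beat}.
\end{proof}

Since $\mathcal R(A,B)\leqslant\mathcal R(m_{\min},m_{\min})=\mathcal R$, the test attains the two-point resolution limit in every dimension. By Theorem \ref{thm:AB}, no test has a smaller worst-case threshold for any pair $A,B$, even if it uses the phase of $\Y$. On the other hand, this test reads the whole band, whereas the singular value test of \cite{LA} needs only three samples in dimension one.

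\appendix
\section{The location-amplitude identities}
The identities of \cite[Theorem 2.1]{LA} are not used above, but they too can be proved without matrices. The tool is Prony's annihilating polynomial \cite{Prony}; see \cite{WLJC} for a recent use of it in number detection.

Let $\mu=\sum_{j=1}^na_j\delta_{y_j}$ and $\widehat\mu=\sum_{j=1}^r\widehat a_j\delta_{\widehat y_j}$ be measures on $\mathbb R$, and let $w=\F[\widehat\mu]-\F[\mu]$. Fix $\omega^*>0$ and indices $t,t'$. Put $z_j=e^{iy_j\omega^*}$, $\widehat z_j=e^{i\widehat y_j\omega^*}$ and
\[
P(x)=\prod_{j\ne t}(x-z_j)\prod_{j\ne t'}(x-\widehat z_j)=\sum_{l=0}^{n+r-2}v_lx^l.
\]

\begin{thm}[{\cite[Theorem 2.1]{LA}}]
With this notation,
\begin{align*}
\widehat a_{t'}P(\widehat z_{t'})-a_tP(z_t)&=\sum_lv_l\,w(l\omega^*),\\
a_t(z_t-\widehat z_{t'})P(z_t)&=\sum_lv_l\big(\widehat z_{t'}w(l\omega^*)-w((l+1)\omega^*)\big).
\end{align*}
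\end{thm}

\begin{proof}
By linearity, every polynomial $Q(x)=\sum_lc_lx^l$ satisfies
\[
\sum_lc_l\,w(l\omega^*)=\sum_j\widehat a_jQ(\widehat z_j)-\sum_ja_jQ(z_j).
\]
Take $Q=P$ for the first identity and $Q(x)=(\widehat z_{t'}-x)P(x)$ for the second.
\end{proof}

\end{document}
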